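# A short proof of a corrected oracle property for adaptive group bridge estimation in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wang stated an oracle property for the global adaptive group bridge estimator, with index $0<\gamma<1$, in a partially linear model with $o(\sqrt n)$ groups of bounded size. Under their regularity conditions, we give a short proof of selection consistency and of asymptotic normality with an explicit bias term. The proof uses one comparison of objective values, the stationarity equation and three inner products. Their normality statement omits the bias and is false as printed. Under the same conditions, it holds for all sequences of unit contrasts if and only if the squared tuning parameters of the nonzero groups sum to $o(n)$.

**MSC:** 62E20; 62J07; 62F12

**Keywords:** adaptive group bridge; asymptotic bias; oracle property; partially linear model

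## 1 Introduction

We work with the partially linear model

$$Y=\mathbf x^T\boldsymbol\beta+f(U)+\varepsilon. \tag{1}$$

The coefficient vector $\boldsymbol\beta$ consists of $p_n$ groups $\boldsymbol\beta_j\in\mathbb R^{d_j}$, the variable $U$ lies in $[0,1]$, and $f$ is unknown. The error is independent of $(\mathbf x,U)$ and has mean zero and variance $\sigma^2\in(0,\infty)$.

Bridge estimators were analyzed in fixed dimension by Knight and Fu [1], and in growing dimension by Huang, Horowitz and Ma [2]. Xie and Huang [3] treated model (1) with splines and the SCAD penalty. Wang and Wang [4] introduced the adaptive group bridge estimator for this model, and their main result is its oracle property [4, Theorem 3.3]. Their argument first proves consistency, then improves the rate by peeling over dyadic shells, and then obtains sparsity from a local comparison. For normality it bounds four remainder terms and checks Lindeberg's condition.

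The closest short argument we know is that of Suzuki and Yoshida [5]. They obtain the rate from a chord inequality for $t^\gamma$, and sparsity from the stationarity equation. We borrow both ideas. Their theorems concern a fixed number of ungrouped parameters and assume the limit law of the initial estimator. In model (1), that law has to be proved. The proofs in [3] and in Cattaneo, Jansson and Newey [6] assume bounded *conditional* moments of $\mathbf x-E(\mathbf x|U)$ given $U$, whereas [4] assumes only unconditional ones.

This paper makes three contributions under the conditions of [4].

1. A single bound gives both consistency and the rate, with no peeling. A single equation then gives both sparsity and an exact expansion of the estimator.
2. The limit law follows by comparing the least squares weights with i.i.d. weights. The two squared norms and the inner product agree asymptotically, so the weights are close. This needs no conditional moment or leverage bounds, and it removes one growth condition of [4]. The comparison is in the spirit of Hájek's projection argument [7, Theorem 11.2]. Approximation of estimation weights by their population version also appears in [8].
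3. We show that the normality statement of [4] needs one further condition, and that this condition is necessary and sufficient.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives a counterexample to the uncorrected statement, and Section 5 concludes. All proofs of the results of Section 3 are in the Appendix.

## 2 The adaptive group bridge estimator

Let $(\mathbf x_i,U_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from (1) with true coefficient $\boldsymbol\beta_0$. Write $\mathbb X$ for the design matrix, and $\mathbf Y$ and $\boldsymbol\varepsilon$ for the response and error vectors. For a function $h$, put $h(\mathbf U)=(h(U_1),\dots,h(U_n))^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes constants that do not depend on $n$.

Let $\mathcal S_n$ be a space of splines of degree $m$ and dimension $q_n\to\infty$, with largest knot spacing $\Delta_n=O(q_n^{-1})$. This convention on the knots is explicit in [3] and implicit in the approximation rate used in [4]. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto $\{s(\mathbf U):s\in\mathcal S_n\}$.

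Fix $\gamma>0$ and nonrandom tuning parameters $\lambda_j\ge0$, which may depend on $n$. The estimator $\hat{\boldsymbol\beta}$ is any measurable global minimizer of

$$Q_n(\boldsymbol\beta)=\|(I-H)(\mathbf Y-\mathbb X\boldsymbol\beta)\|^2+\sum_{j=1}^{p_n}\lambda_j\|\boldsymbol\beta_j\|^\gamma .$$

## 3 Asymptotic properties

Let $\mathcal A=\{1,\dots,k_n\}$ index the nonzero groups $\boldsymbol\beta_{0j}$, and stack these groups into $\boldsymbol\beta_{10}$. Split $\hat{\boldsymbol\beta}$ into $\hat{\boldsymbol\beta}_{(1)}$ and $\hat{\boldsymbol\beta}_{(2)}$ according to $\mathcal A$ and its complement. On a matrix, the subscript $1$ selects the columns belonging to $\mathcal A$, and $11$ selects the corresponding principal block.

Put $\mathbf g(u)=E(\mathbf x|U=u)$, $\tilde{\mathbf x}=\mathbf x-\mathbf g(U)$ and $\Omega=E(\tilde{\mathbf x}\tilde{\mathbf x}^T)$. Let $\mathbf G$ have rows $\mathbf g(U_i)^T$, and define

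$$W=n^{-1/2}(I-H)\mathbb X,\qquad S=W^TW,\qquad \nu_n=\sqrt{p_n/n}+\sqrt{p_n}\,q_n^{-r},$$

$$\varphi_{n1}=\max_{j\in\mathcal A}\lambda_j,\qquad \varphi_{n2}=\min_{j\notin\mathcal A}\lambda_j,\qquad \Lambda_n=\Big(\sum_{j\in\mathcal A}\lambda_j^2\Big)^{1/2}\le\varphi_{n1}\sqrt{k_n},$$

where $r$ is given in (C2). We use the following conditions of [4], with their original labels.

- **(C2)** The function $f$ and all coordinates of $\mathbf g$ lie in the class $\mathcal H$ of functions with $|h^{(l)}(u)-h^{(l)}(u')|\le M|u-u'|^\delta$ on $[0,1]$. Here $0<l\le m-1$, $0<\delta\le1$ and $r=l+\delta$.
- **(A1)** The eigenvalues of $\Omega$ lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.
- **(A2)** The norms $\|\boldsymbol\beta_{0j}\|$, $j\in\mathcal A$, lie in a fixed interval $[b_0,b_1]\subset(0,\infty)$.
- **(A3)** $\|S-\Omega\|\xrightarrow{P}0$.
- **(A4)** $d^*=\max_jd_j=O(1)$, $p_n^2/n\to0$ and $\varphi_{n1}k_n/n\to0$.
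- **(A5)** (a) $\varphi_{n1}\sqrt{k_n}/(n\nu_n)\to0$; (b) $\varphi_{n2}\nu_n^{\gamma-2}/n\to\infty$.
- **(A6)** The fourth moments of $\varepsilon$ and of the coordinates of $\tilde{\mathbf x}$ are uniformly bounded.

Three further assumptions of [4] are not needed: condition (C1) on the density of $U$, the bound $E\operatorname{tr}S=O(p_n)$, and $k_nq_n/n\to0$.

The only fact about splines that we use is de Boor's Jackson-type theorem [9, Chapter XII]. For $h\in C^l[0,1]$ with $l\le m$, it states that

$$\inf_{s\in\mathcal S_n}\|h-s\|_\infty\le C_m\Delta_n^l\sup_{|u-u'|\le\Delta_n}|h^{(l)}(u)-h^{(l)}(u')|.$$

Since $(I-H)s(\mathbf U)=\mathbf 0$ for $s\in\mathcal S_n$, every sample satisfies

$$\|(I-H)h(\mathbf U)\|\le C\sqrt n\,q_n^{-r}\qquad\text{for all }h\in\mathcal H. \tag{2}$$

**Theorem 3.1** (Convergence rate) *Let $\gamma>0$. Under* (C2) *and* (A1)–(A4),

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P\big(\sqrt{p_n/n}+q_n^{-r}+\Lambda_n/n\big).$$

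This contains both preliminary theorems of [4]. Under (A4), $(\Lambda_n/n)^2\le\varphi_{n1}k_n/n$ for large $n$, which gives [4, Theorem 3.1]. Under (A5)(a) the bound is $O_P(\nu_n)$, which is [4, Theorem 3.2].

For $\hat{\boldsymbol\beta}_j\ne\mathbf 0$, put $\boldsymbol\xi_j=\gamma\lambda_j\|\hat{\boldsymbol\beta}_j\|^{\gamma-2}\hat{\boldsymbol\beta}_j$, and stack the $\boldsymbol\xi_j$ with $j\in\mathcal A$ into $\boldsymbol\xi$. Given a nonrandom unit vector $\boldsymbol\omega_n$, define

$$u_n^2=\boldsymbol\omega_n^TS_{11}^{-1}\Omega_{11}S_{11}^{-1}\boldsymbol\omega_n,\qquad 
T_n=\frac{\sqrt n\,\boldsymbol\omega_n^T(\hat{\boldsymbol\beta}_{(1)}-\boldsymbol\beta_{10})}{u_n},\qquad 
B_n=\frac{\boldsymbol\omega_n^TS_{11}^{-1}\boldsymbol\xi}{2\sqrt n\,u_n}.$$

Here $T_n$ is the statistic of [4]. In the next theorem, all three quantities are well defined with probability tending to one.

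**Theorem 3.2** (Oracle property) *Let $0<\gamma<1$ and $nq_n^{-2r}\to0$, and assume* (C2) *and* (A1)–(A6).

(i) *With probability tending to one, $\hat{\boldsymbol\beta}_{(2)}=\mathbf 0$ and $\hat{\boldsymbol\beta}_j\neq\mathbf 0$ for all $j\in\mathcal A$.*

(ii) *For every sequence of nonrandom unit vectors $\boldsymbol\omega_n$,*

$$T_n+B_n\xrightarrow{D}N(0,\sigma^2)\qquad\text{and}\qquad B_n=O_P(\Lambda_n/\sqrt n).$$

*In particular, $T_n\xrightarrow{D}N(0,\sigma^2)$ whenever*

$$\Lambda_n^2/n\to0. \tag{3}$$

Theorem 3.3 of [4] asserts $T_n\xrightarrow{D}N(0,\sigma^2)$ without (3). For bounded $p_n$, condition (3) follows from (A5)(a) and $nq_n^{-2r}\to0$. In general it does not follow, and it cannot be weakened.

**Proposition 3.3** (Necessity) *Under the assumptions of Theorem 3.2, if* (3) *fails, then there are nonrandom unit vectors $\boldsymbol\omega_n$ for which $T_n$ does not converge in distribution to $N(0,\sigma^2)$.*

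The gap in [4] lies in the bound on $E(J_{n3}^2)$, which has $\varphi_{n1}$ where squaring gives $\varphi_{n1}^2$. For equal tuning parameters, (3) is condition (A3)(a) of [2].

## 4 A counterexample to the uncorrected statement

Let $\mathbf x\sim N(\mathbf 0,I_{p_n})$, $U\sim\mathrm{Unif}[0,1]$ and $\varepsilon\sim N(0,1)$ be independent. Take $f=0$, all $d_j=1$, $\boldsymbol\beta_0=(1,0,\dots,0)^T$, and cubic splines with equally spaced knots. Set

$$r=2,\qquad p_n=\lfloor n^{1/4}\rfloor,\qquad q_n=\lfloor n^{1/2}\rfloor,\qquad\gamma=\tfrac12,\qquad\lambda_j=\sqrt n\ \text{ for all }j.$$

Then $\nu_n\sim n^{-3/8}$. The two expressions in (A5) are asymptotic to $n^{-1/8}$ and $n^{1/16}$, so (A5) holds.

Given $\mathbf U$, the matrix $nS$ is standard Wishart with between $n-q_n$ and $n$ degrees of freedom. Each entry of $S-I$ therefore has second moment at most $2/n+(q_n/n)^2\le3/n$. Hence $E\|S-I\|^2\le3p_n^2/n\to0$, which gives (A3). Also $E\operatorname{tr}S\le p_n$. The other assumptions of [4, Theorem 3.3], including (C1) and $k_nq_n/n\to0$, are immediate.

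Here $k_n=1$, so the only unit contrasts are $\pm1$. The scalars $S_{11}$, $u_n$ and $\hat\beta_1$ tend to $1$ in probability. For $\omega_n=1$ we get $B_n\xrightarrow{P}1/4$, and Theorem 3.2 gives

$$T_n\xrightarrow{D}N(-1/4,\,1).$$

For $\omega_n=-1$ the limit is $N(1/4,1)$. Neither is the limit $N(0,1)$ asserted in [4].

## 5 Discussion

Condition (A5)(a) makes the shrinkage small compared with the error of the whole vector, which has order $\sqrt{p_n/n}$ in Theorem 3.2. A single contrast fluctuates on the smaller scale $n^{-1/2}$. Condition (3) makes the shrinkage negligible on that scale.

The tuning parameters enter the proof of Theorem 3.2 only through relations that hold sample by sample. The theorem therefore also covers data-dependent $\lambda_j\ge0$, provided the limits involving them hold in probability.

## Appendix

Let $\mathcal E_n$ be the event that all eigenvalues of $S$ lie in $[\tau_1/2,2\tau_2]$. It depends only on the design $(\mathbb X,\mathbf U)$, and $\Pr(\mathcal E_n)\to1$ by (A1) and (A3). On $\mathcal E_n$, the function $Q_n$ is continuous and coercive, so it has a minimizer. Also, $u_n$ lies between two positive constants there. Write $\boldsymbol\theta=\hat{\boldsymbol\beta}-\boldsymbol\beta_0$.

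*Proof of Theorem 3.1* Let $\Pi$ be the orthogonal projection onto the column space of $W$, and put $\mathbf e=n^{-1/2}\Pi(f(\mathbf U)+\boldsymbol\varepsilon)$. Up to a term free of $\boldsymbol\beta$,

$$n^{-1}Q_n(\boldsymbol\beta)=\|\mathbf e-W(\boldsymbol\beta-\boldsymbol\beta_0)\|^2+n^{-1}\sum_j\lambda_j\|\boldsymbol\beta_j\|^\gamma. \tag{4}$$

We have $\Pi=\Pi(I-H)$ and $E\|\Pi\boldsymbol\varepsilon\|^2=\sigma^2E\operatorname{tr}\Pi\le\sigma^2d^*p_n$. With (2), this gives $\|\mathbf e\|=O_P(\sqrt{p_n/n}+q_n^{-r})$.

For all $t\ge0$, we have $1-t^\gamma\le\max(1,\gamma)|1-t|$. Taking $t=\|\hat{\boldsymbol\beta}_j\|/\|\boldsymbol\beta_{0j}\|$ and using (A2) gives

$$\|\boldsymbol\beta_{0j}\|^\gamma-\|\hat{\boldsymbol\beta}_j\|^\gamma\le C\|\boldsymbol\theta_j\|,\qquad j\in\mathcal A.$$

In the inequality $Q_n(\hat{\boldsymbol\beta})\le Q_n(\boldsymbol\beta_0)$, drop the penalties outside $\mathcal A$ and apply the Cauchy–Schwarz inequality. On $\mathcal E_n$,

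$$\tfrac{\tau_1}2\|\boldsymbol\theta\|^2\le\|W\boldsymbol\theta\|^2\le2\mathbf e^TW\boldsymbol\theta+\frac Cn\sum_{j\in\mathcal A}\lambda_j\|\boldsymbol\theta_j\|\le C\big(\|\mathbf e\|+\Lambda_n/n\big)\|\boldsymbol\theta\|.$$

Hence

$$\|\boldsymbol\theta\|\le CR_n,\qquad\text{where }R_n=\|\mathbf e\|+\Lambda_n/n, \tag{5}$$

and the theorem follows. □

*Proof of Theorem 3.2* (i) By (A5)(a), $R_n=O_P(\nu_n)$. Moreover $\nu_n=\sqrt{p_n/n}\,(1+\sqrt n\,q_n^{-r})\to0$. So $\|\boldsymbol\theta\|\le b_0/2$ with probability tending to one, and then $\|\hat{\boldsymbol\beta}_j\|\ge b_0/2$ for all $j\in\mathcal A$.

If $\hat{\boldsymbol\beta}_j\ne\mathbf 0$, then (4) is differentiable in the $j$th group at $\hat{\boldsymbol\beta}$, so

$$\boldsymbol\xi_j=2n\big[W^T(\mathbf e-W\boldsymbol\theta)\big]_j. \tag{6}$$

Suppose that this happens on $\mathcal E_n$ for some $j\notin\mathcal A$. Then $\hat{\boldsymbol\beta}_j=\boldsymbol\theta_j$, and (5) and (6) give

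$$\gamma\varphi_{n2}\le\gamma\lambda_j=\|\boldsymbol\xi_j\|\,\|\boldsymbol\theta_j\|^{1-\gamma}\le CnR_n^{2-\gamma}.$$

The right side does not depend on $j$ and is $O_P(n\nu_n^{2-\gamma})$. By (A5)(b), the probability that any such $j$ exists tends to zero.

(ii) Let $\mathcal F_n$ be the event that $\mathcal E_n$ holds, $\|\boldsymbol\theta\|\le b_0/2$ and $\hat{\boldsymbol\beta}_{(2)}=\mathbf 0$. We have shown that $\Pr(\mathcal F_n)\to1$. On $\mathcal F_n$ we have $\|\boldsymbol\xi\|\le C\Lambda_n$, and hence $|B_n|\le C\Lambda_n/\sqrt n$.

Put $\mathbf a=W_1S_{11}^{-1}\boldsymbol\omega_n$ on $\mathcal E_n$, and $\mathbf a=\mathbf 0$ otherwise. Stack (6) over $j\in\mathcal A$ and multiply by $\boldsymbol\omega_n^TS_{11}^{-1}/(2\sqrt n)$. Since $\Pi\mathbf a=\mathbf a$, we obtain on $\mathcal F_n$ the identity

$$u_n(T_n+B_n)=\mathbf a^Tf(\mathbf U)+\mathbf a^T\boldsymbol\varepsilon. \tag{7}$$

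As $\mathbf a=(I-H)\mathbf a$ and $\|\mathbf a\|\le C$, inequality (2) gives

$$|\mathbf a^Th(\mathbf U)|\le C\sqrt n\,q_n^{-r}\to0\qquad\text{uniformly in }h\in\mathcal H. \tag{8}$$

This disposes of the first term on the right of (7). For the second, define

$$\mathbf v=\Omega_{11}^{-1}\boldsymbol\omega_n,\qquad s_n^2=\boldsymbol\omega_n^T\mathbf v\in[\tau_2^{-1},\tau_1^{-1}],\qquad\tilde{\mathbf a}=n^{-1/2}(\mathbb X_1-\mathbf G_1)\mathbf v.$$

The coordinates $\tilde a_i$ are i.i.d. with $E\tilde a_i^2=s_n^2/n$. The $\ell_1$ norm of $\mathbf v$ satisfies $\|\mathbf v\|_1\le C\sqrt{k_n}$, so Minkowski's inequality, (A6) and (A4) give

$$\sum_{i=1}^nE\tilde a_i^4\le C\|\mathbf v\|_1^4/n\le Ck_n^2/n\to0. \tag{9}$$

Since $\boldsymbol\varepsilon$ is independent of $\tilde{\mathbf a}$ and has bounded fourth moments, Lyapunov's theorem yields $\tilde{\mathbf a}^T\boldsymbol\varepsilon/s_n\xrightarrow{D}N(0,\sigma^2)$.

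We now compute three inner products on $\mathcal E_n$:

$$\begin{aligned}
\mathbf a^T\mathbf a&=\boldsymbol\omega_n^TS_{11}^{-1}\boldsymbol\omega_n=s_n^2+o_P(1),\\
\tilde{\mathbf a}^T\tilde{\mathbf a}&=\textstyle\sum_i\tilde a_i^2=s_n^2+o_P(1),\\
\mathbf a^T\tilde{\mathbf a}&=\boldsymbol\omega_n^T\mathbf v-n^{-1/2}\mathbf a^T\mathbf G_1\mathbf v=s_n^2+o_P(1).
\end{aligned}$$

The first line holds because (A1) and (A3) imply $\|S_{11}^{-1}-\Omega_{11}^{-1}\|=o_P(1)$, which also gives $u_n^2=s_n^2+o_P(1)$. The second follows from (9) and Chebyshev's inequality. The third uses $n^{-1/2}\mathbb X_1^T\mathbf a=W_1^T\mathbf a=\boldsymbol\omega_n$, together with (8) for each column of $\mathbf G_1$:

$$n^{-1/2}|\mathbf a^T\mathbf G_1\mathbf v|\le Cq_n^{-r}\|\mathbf v\|_1\le C\sqrt{k_n}\,q_n^{-r}\to0.$$

Expanding the square gives $\|\mathbf a-\tilde{\mathbf a}\|^2=o_P(1)$. Conditionally on the design, $(\mathbf a-\tilde{\mathbf a})^T\boldsymbol\varepsilon$ has mean zero and variance $\sigma^2\|\mathbf a-\tilde{\mathbf a}\|^2$, so it is $o_P(1)$. Thus (7) becomes

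$$T_n+B_n=\tilde{\mathbf a}^T\boldsymbol\varepsilon/s_n+o_P(1)\xrightarrow{D}N(0,\sigma^2).\qquad\square$$

*Proof of Proposition 3.3* Pass to a subsequence on which $\Lambda_n/\sqrt n$ is bounded away from zero. Let $\boldsymbol\xi^0$ be $\boldsymbol\xi$ with each $\hat{\boldsymbol\beta}_j$ replaced by $\boldsymbol\beta_{0j}$. It is nonrandom, and $\|\boldsymbol\xi^0\|\ge\gamma b_1^{\gamma-1}\Lambda_n$. Choose $\boldsymbol\omega_n=\boldsymbol\xi^0/\|\boldsymbol\xi^0\|$.

The map $\mathbf z\mapsto\|\mathbf z\|^{\gamma-2}\mathbf z$ has derivative of norm at most $(b_0/2)^{\gamma-2}$ on the ball of radius $b_0/2$ about each $\boldsymbol\beta_{0j}$, $j\in\mathcal A$. On $\mathcal F_n$ we therefore have $\|\boldsymbol\xi-\boldsymbol\xi^0\|\le C\Lambda_n\|\boldsymbol\theta\|$, and

$$2\sqrt n\,u_nB_n=\boldsymbol\omega_n^TS_{11}^{-1}\boldsymbol\xi\ge\Lambda_n\Big(\frac{\gamma b_1^{\gamma-1}}{2\tau_2}-C\|\boldsymbol\theta\|\Big).$$

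Since $\|\boldsymbol\theta\|=o_P(1)$, there is a constant $c>0$ with $\Pr(B_n\ge c)\to1$. Let $\Phi$ be the standard normal distribution function. Along the subsequence, Theorem 3.2(ii) gives

$$\liminf\Pr(T_n\le0)\ge\lim\Pr(T_n+B_n\le c)=\Phi(c/\sigma)>\tfrac12.$$

Hence $T_n$ does not converge in distribution to $N(0,\sigma^2)$. □
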